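# Utility Change Point Detection without Concavity: An Exact Test, Recovery and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an agent whose utility function jumps by linear perturbations at unknown times. Aprem and Krishnamurthy characterized the data of such an agent when there is one change point and the base utility is concave. We remove both restrictions. First, we give necessary and sufficient conditions for any number of change points and any monotone base utility, and extend them to higher order perturbations. Second, for smooth strictly convex preferences and random probes, we show that the test recovers the change points exactly, provided each change alters the response. With three or more goods it also recovers the jumps and the utility functions up to a common scale and origin. As a consequence, concavity is not harmless as it is in Afriat's theorem: for every non-concave agent in this class, imposing it forces linearly many spurious change points. Finally, the test for $K$ unknown change points among $T$ observations uses at most $T^K$ linear programs. Under the Strong Exponential Time Hypothesis no test runs in time $O(T^{K-\varepsilon})$, even with two goods.

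## I. Introduction

Advertising and news alter what users of an online platform want. An observer sees only how the users allocate their money or attention. Revealed preference asks what these allocations imply when no parametric form is assumed for the utility. The observer has a dataset

$$\mathcal D=\{(p_t,x_t),\ t=1,\dots,T\}$$

of probes $p_t\in\mathbb R^m_+$ and responses $x_t\in\mathbb R^m_+$. The budget is $I_t=p_t'x_t>0$ and the budget set is $B_t=\{x\ge0:p_t'x\le I_t\}$. We write $x^i$ for the $i$th component of $x$, and $x\gg y$ if $x^i>y^i$ for all $i$.

**Definition I.1.** A function $u:\mathbb R^m_+\to\mathbb R$ is *monotone* if it is nondecreasing and $u(x)>u(y)$ whenever $x\gg y$. It *rationalizes* observation $t$ if $x_t$ maximizes $u$ on $B_t$.

By Afriat's theorem [1], [2], one monotone function rationalizes all the observations if and only if the Generalized Axiom of Revealed Preference (GARP) holds. That function can be chosen concave, so concavity costs nothing for a static agent.

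### A. The Problem: Several Change Points and an Arbitrary Base Utility

Aprem and Krishnamurthy [3] introduced an agent who maximizes $v(x)$ before an unknown time and $v(x)+\alpha'x$ afterwards. Their main theorem is a linear feasibility test for this model with $v$ concave. They list multiple change points and higher order perturbations as directions for further work. Adams, Blundell, Browning and Crawford [4] let a linear perturbation vary from date to date, again with a concave base utility.

Afriat's justification of concavity does not carry over, because a nonlinear rescaling of $v$ destroys the linearity of the perturbation. Moreover, feasibility of the inequalities in [3] does not say that their solution is close to the truth. This paper addresses both points and determines the cost of allowing several changes.

1. Theorem II.2 is an exact test for any number of change points. It assumes no concavity, continuity or interior responses. Theorem II.3 treats nonlinear perturbations.
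2. Theorem III.1 shows that with random probes *every* utility consistent with the data is close to the true one, up to scale and origin. It also shows that the concave test fails for every non-concave agent that the theorem covers.
3. Theorem IV.1 shows, under standard complexity assumptions, that enumerating the change points is essentially optimal. This holds with or without concavity.

Tests without concavity are known for other models: nonlinear budgets [5], expected utility [6] and quasilinear utility [7]. The closest is that of Castillo and Freer [7], where one fixed utility is linear in an observed numeraire. Our constructions adapt the lower envelopes of [1], [5]. Our axiom comes from a theorem of the alternative, as in [8].

Recovery of *ordinal* preferences from finite data goes back to Mas-Colell [9]; see also [10]. Step 1 of Appendix C is a version of this classical argument. That additive structure can fix a cardinal scale is an idea from Debreu [11]. Brown and Matzkin [12] identify a utility from the distribution of demand under random linear taste shocks. Here one unknown jump is enough. Hardness results for other revealed preference tests are surveyed in [13].

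Sec. II gives the test and Sec. III the recovery theorem. Sec. IV treats computational cost, and Sec. V contains examples. The proofs are in the Appendix.

## II. Utility Change Point Detection (Arbitrary Probes)

We first recall the result to be improved.

**Theorem II.1 (Aprem and Krishnamurthy [3]).** Consider the utility $v(x)+\alpha_t'x$, where $v$ is monotone and concave, $\alpha_t=0$ for $t<\tau$, and $\alpha_t=\alpha\gg0$ for $t\ge\tau$. Consistency of $\mathcal D$ with this model is characterized by feasibility of

$$v_s\le v_t+(\lambda_tp_t-\alpha_t)'(x_s-x_t),\qquad \lambda_tp_t\ge\alpha_t,\qquad\lambda_t>0\qquad\text{for all }s,t.$$

To keep the constructed base utility non-satiated, we read this system with the additional requirement $\lambda_tp_t\neq\alpha_t$.

### A. System Model

A *change set* is a set $\{\tau_1<\dots<\tau_K\}\subseteq\{2,\dots,T\}$. With $\tau_0=1$ and $\tau_{K+1}=T+1$, it defines the regimes $R_j=\{\tau_j,\dots,\tau_{j+1}-1\}$ for $j=0,\dots,K$. In regime $j$ the agent maximizes

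$$u_j(x)=v(x)+\theta_j'x,\qquad \theta_j\in\mathbb R^m_+, \tag{1}$$

where the base utility $v$ is only assumed monotone. The *jumps* are $\delta_j=\theta_j-\theta_{j-1}$. We put $\alpha_t=\theta_j$ for $t\in R_j$.

A choice of $v,\theta_0,\dots,\theta_K$ for which each $u_j$ rationalizes the observations in $R_j$ is a *rationalization*. If one exists, the change set is *admissible*. The set of affordable pairs is

$$\mathcal A=\{(t,s):p_t'x_s\le p_t'x_t\}.$$

**Definition II.1.** An *improving exchange* on a set $\mathcal E$ of pairs consists of weights $\mu_{ts}\ge0$ that vanish outside $\mathcal E$, and vectors $z_t\ge0$ with at least one $z_t\gg0$. With $d_t=z_t+\sum_s\mu_{ts}(x_s-x_t)$, they must satisfy

$$\sum_s\mu_{ts}=\sum_s\mu_{st}\ \text{ and }\ p_t'd_t=0\ \text{ for all }t,\qquad\sum_{t\in R_j}d_t\ge0\ \text{ for all }j.$$

Such an exchange reassigns the observed responses among the dates and tops them up. No date spends more, and no regime loses any good in total.

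**Theorem II.2.** For any change set, the following statements are equivalent.

1. The change set is admissible.
2. There are scalars $v_t,\lambda_t$ and vectors $\theta_j\ge0$ such that $g_t=\lambda_tp_t-\alpha_t$ satisfies
$$v_s\le v_t+g_t'(x_s-x_t)\qquad\text{for }(t,s)\in\mathcal A, \tag{2}$$
$$g_t\ge0,\qquad\mathbf 1'g_t>0\qquad\text{for all }t. \tag{3}$$
3. There is a rationalization whose base utility has the continuous, piecewise linear form
$$\hat v(x)=\min_t\big\{v_t+g_t'(x-x_t)+M\,[p_t'(x-x_t)]^+\big\},\qquad M\ge0. \tag{4}$$
4. There is no improving exchange on $\mathcal A$.

Statements 1–3 remain equivalent when $\theta_0,\dots,\theta_K$ are prescribed. The theorem also holds for *concave* base utilities if $\mathcal A$ is replaced by the set of all pairs and $M=0$.

The proof is in Appendix A. Dropping concavity thus amounts exactly to deleting the inequalities of the unaffordable pairs. The system is homogeneous, so $\mathbf 1'g_t>0$ may be replaced by $\mathbf 1'g_t\ge1$, and the test is one linear program.

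The concave version with $K=1$, $\theta_0=0$ and $\theta_1\gg0$ is Theorem II.1. For larger $K$ the concave inequalities are essentially those of [4], with the perturbation held constant in each regime.

### B. Recovery of the perturbations and the base utility function

Since the $\theta_j$ may be prescribed, the perturbations compatible with the data are exactly those that occur in a solution of (2)–(3). Prior information such as $\theta_0=0$ or $\delta_j\gg0$ enters as linear constraints. Each solution gives a base utility through (4), for any $M$ large enough that

$$M\,p_t'(x_s-x_t)\ge v_s-v_t-g_t'(x_s-x_t)\qquad\text{for }(t,s)\notin\mathcal A. \tag{5}$$

### C. Higher order perturbations

**Theorem II.3.** Let $p_t\gg0$, and let $w_1,\dots,w_T$ be continuous nondecreasing functions on $\mathbb R^m_+$. The following statements are equivalent.

1. There is a function $v$, strictly increasing in each coordinate, such that $v+w_t$ rationalizes observation $t$ for every $t$.
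2. There are scalars $v_t$ and $\eta>0$ such that
$$v_s+w_t(y)+\eta\,p_t'(x_t-x_s)\le v_t+w_t(x_t)\qquad\text{whenever }y\in B_t,\ y\ge x_s. \tag{6}$$

When they hold, $v$ can be chosen continuous.

The proof is in Appendix B. Suppose $w_t=\theta_j'\phi$ on $R_j$, where $\theta_j\ge0$ and $\phi$ is a known vector of continuous nondecreasing features. Then (6) is linear in the unknowns $v_t,\theta_j,\eta$. If the features are convex, such as powers $(x^i)^k$ with $k\ge1$, it suffices to impose (6) at the $m$ points $y=x_s+p_t'(x_t-x_s)e_i/p_t^i$ for each $(t,s)\in\mathcal A$. Here $e_i$ is the $i$th unit vector. The test is then again a finite linear program.

### D. Comparison with earlier tests

| Test | Changes | Base utility | Perturbation |
|---|---|---|---|
| Afriat [1] | none | monotone (concavity is free) | none |
| Adams et al. [4] | at any date | concave | linear |
| Aprem–Krishnamurthy [3] | one | concave | linear |
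| This paper | any number | monotone | linear, or nonlinear as in Theorem II.3 |

## III. Utility Change Point Detection with Random Probes

We now ask whether the test finds the truth. Fix an agent of the form (1) with $m\ge2$, $K\ge1$ and nonzero jumps. Let $n$ be the length of the shortest regime, and let $\Omega$ be the open positive orthant. We use three assumptions.

**(A1)** Each $u_j$ is continuous on $\mathbb R^m_+$. On $\Omega$ it is continuously differentiable and strictly quasi-concave, with $\nabla u_j\gg0$.

**(A2)** All budgets equal 1. The probes are i.i.d. with a law $\nu$ on $\Omega$ that gives positive mass to every nonempty open set. The response in regime $j$ is a measurable choice $\xi_j(p)$ of maximizer.

**(A3)** Either $m\ge3$, or $m=2$ and there are *twins*: distinct $z,\bar z\in\Omega$ with $u_0(z)=u_0(\bar z)$ and $u_1(z)=u_1(\bar z)$.

These assumptions concern only the true agent. The rationalizations below range over all monotone base utilities.

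**Theorem III.1.** Assume (A1) and (A2).

(a) Suppose that, for $\nu$-almost every probe, consecutive regimes have no common maximizer. With probability tending to one as $n\to\infty$, the true change set is the only admissible set with at most $K$ elements, and it is found in $O(mT^2)$ operations without knowledge of $K$.

(b) Assume (A3). For each compact $C\subset\Omega$ and $\varepsilon>0$ there are $c_1,c_2>0$ such that the following holds with probability at least $1-c_1e^{-c_2n}$. For every rationalization with the true change set, with utilities $\tilde u_j$ and jumps $\tilde\delta_j$, there are $a>0$ and $b\in\mathbb R$ such that

$$\max_j\sup_{x\in C}|a\tilde u_j(x)+b-u_j(x)|\le\varepsilon,\qquad\max_j\|a\tilde\delta_j-\delta_j\|\le\varepsilon. \tag{7}$$

(c) Assume (A3), and suppose that $v$ is not concave. There is $\kappa>0$ such that, with probability tending to one, every rationalization with a concave base utility has at least $\kappa n$ change points.

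The proof is in Appendices C and D. The condition in (a) holds whenever $\nu$ has a density and maximizers are interior, since a common interior maximizer forces $p$ to be parallel to $\delta_j$.

The constants $a,b$ in (b) cannot be identified, because they do not affect behavior. For a static agent every increasing transformation of the utility is equally invisible. After one jump, only the affine ones remain. By (c), Theorem II.1 eventually rejects every non-concave agent satisfying (A1)–(A3), at every candidate change point. Sec. V shows that (A3) cannot be omitted from (b).

## IV. Computational Cost of Unknown Change Points

Adding a point to an admissible change set keeps it admissible. Hence, for $K<T$, one can decide whether $K$ change points suffice by solving $\binom{T-1}{K}$ linear programs.

If the regimes had unrelated utilities, one could simply cut the data greedily at each failure of GARP. The common base utility rules out such a shortcut in the worst case. Recall the Strong Exponential Time Hypothesis (SETH) [14]: for each $\varepsilon>0$ there is a $k$ such that $k$-SAT on $q$ variables cannot be solved in time $O(2^{(1-\varepsilon)q})$.

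**Theorem IV.1.** Let $m=2$ and let the data be rational. The following hold both for monotone and for concave monotone base utilities.

(a) Given $\mathcal D$ and $K$, deciding whether $K$ change points suffice is NP-complete.

(b) Under SETH, for every fixed $K\ge2$ and $\varepsilon>0$, this cannot be decided in time $O(T^{K-\varepsilon})$, even when all entries have $O(\log T)$ bits.

(c) Let $f_1,f_2$ be computable. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm running in time $f_1(K)$ times a polynomial in the input size finds an admissible set of at most $f_2(K)$ change points whenever $K$ suffice.

Under SETH, the exponent of enumeration is therefore optimal up to an additive constant. The proof is in Appendix E. It encodes each set of a hitting set instance as a long revealed preference cycle along a parabola.

## V. Numerical Examples

### A. Four observations that separate the two tests

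| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $p_t$ | $(2,3)$ | $(1,2)$ | $(1,1)$ | $(1,1)$ |
| $x_t$ | $(5,4)$ | $(4,4)$ | $(6,2)$ | $(2,6)$ |

Dates 2 and 3 violate GARP, so a single change point must be $\tau_1=3$. The system (2)–(3) is solved by $\theta_0=0$, $\theta_1=(2,1)$, $(v_t)=(6,4,2,6)$ and $(\lambda_t)=(1,1,2,2)$.

Now suppose the base utility is concave, and let $c=\delta_1'(2,-2)$. Adding (2) over the pairs $(2,3),(3,2)$ gives $c\ge2\lambda_2$. Adding it over $(2,1),(1,4),(4,2)$ gives $c\le\lambda_2$. This contradicts $\lambda_2>0$, so Theorem II.1 rejects the data for every $\tau$.

### B. A smooth non-concave agent

Let $v(x)=\sum_{i<k}x^ix^k$, $\theta_0=0$ and $\theta_1=(m-1)\mathbf 1$. Then $u_1(x)=v(x+\mathbf 1)-v(\mathbf 1)$. For $m=2$ this is a change from Cobb–Douglas to Stone–Geary preferences.

For $c>0$, the condition $v(x)\ge c$ reads $\mathbf 1'x\ge\sqrt{2c+\|x\|^2}$. The right side is strictly convex, so (A1) holds. Permuting coordinates produces twins. A common maximizer has two positive coordinates $i,k$, which forces $p^i=p^k$. So all of Theorem III.1 applies when $\nu$ has a positive density, since $v$ is strictly convex along rays in $\Omega$.

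### C. Assumption (A3) is needed

Take smooth functions $F,G$ on $\mathbb R$ with $G''>0>F''$, $3<G'<4$ and $1<F'<2$. Define $u_0$ implicitly by $x^2=G(u_0)-F(u_0+x^1)$, and let $u_1=u_0+x^1$. Both gradients are positive. The indifference curves $x^2=G(c)-F(c+x^1)$ and $x^2=G(c-x^1)-F(c)$ are strictly convex, so (A1) holds.

For $0<b<1/4$, the functions $u_0-bG(u_0)$ and $u_1-bF(u_1)$ represent the same two preferences. Their difference is $x^1+bx^2$. Hence no dataset distinguishes the jump $(1,0)$ from the jump $(1,b)$.

## VI. Conclusion

Utility change points can be tested exactly, in any number, without assuming a concave base utility. With random probes and the conditions of Theorem III.1, the test recovers the change points and the cardinal utility, while the concave test rejects every non-concave agent. In the worst case, enumeration of the change points is essentially optimal under SETH. Measurement noise and the dependence of the constants in Theorem III.1 on $\varepsilon$ are not treated here.

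## Appendix

### A. Proof of Theorem II.2

**1 ⇒ 2.** Put $v_t=v(x_t)$. Fix $t$ and let $u=v+\alpha_t'x$. If $p_t^i=0$ then $\alpha_t^i=0$, since otherwise $x_t+e_i\in B_t$ would be better than $x_t$. Let $\ell$ be the maximum of $\alpha_t^i/p_t^i$ over the indices with $p_t^i>0$, and let $i$ attain it. Then $\ell p_t\ge\alpha_t$.

For $(t,s)\in\mathcal A$ put $\sigma_s=p_t'(x_t-x_s)\ge0$. Inequality (2) says that $u(x_t)\ge u(x_s)+\lambda_t\sigma_s$. The bundle $x_s+\sigma_se_i/p_t^i$ lies in $B_t$ and $v$ is nondecreasing, so

$$u(x_t)\ge u(x_s)+\ell\sigma_s. \tag{8}$$

If $\ell p_t\ne\alpha_t$, take $\lambda_t=\ell$. If $\ell p_t=\alpha_t$, use the bundle $x_s+\sigma_s\mathbf 1/(p_t'\mathbf 1)$ instead. It shows that (8) is strict whenever $\sigma_s>0$. Any $\lambda_t$ slightly above $\ell$ then satisfies (2) and (3).

**2 ⇒ 3.** Choose $M\ge0$ as in (5). By (3), $\lambda_t>0$ and every term of (4) is monotone, so $\hat v$ is monotone. By (2) and (5), every term is at least $v_s$ at $x_s$, and term $s$ equals $v_s$. Thus $\hat v(x_s)=v_s$. For $x\in B_t$,

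$$\hat v(x)+\alpha_t'x\le v_t+\lambda_tp_t'(x-x_t)+\alpha_t'x_t\le\hat v(x_t)+\alpha_t'x_t.$$

**3 ⇒ 1** is immediate. None of these steps alters the $\theta_j$.

**2 ⇔ 4.** Motzkin's theorem says that $Ay\gg0$, $By\ge0$ is infeasible if and only if $A'\eta+B'\zeta=0$ for some $\eta,\zeta\ge0$ with $\eta\ne0$. So statement 2 fails if and only if

$$\sum_{(t,s)\in\mathcal A}\mu_{ts}\big(v_t-v_s+g_t'(x_s-x_t)\big)+\sum_t(\zeta_t+\eta_t\mathbf 1)'g_t+\sum_j\rho_j'\theta_j$$

vanishes identically for some nonnegative multipliers with the $\eta_t$ not all zero. Put $z_t=\zeta_t+\eta_t\mathbf 1$. The families $(z_t)$ of this form are exactly the nonnegative ones with some $z_t\gg0$. The coefficients of $v_t$, $\lambda_t$ and $\theta_j$ are

$$\sum_s(\mu_{ts}-\mu_{st}),\qquad p_t'd_t,\qquad\rho_j-\sum_{t\in R_j}d_t.$$

They vanish for some $\rho_j\ge0$ exactly when $(\mu,z)$ is an improving exchange.

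**Concave case.** Slater's condition holds since $I_t>0$. Hence there is $\lambda_t\ge0$ with

$$v(x)\le v(x_t)+(\lambda_tp_t-\alpha_t)'(x-x_t)\qquad\text{for all }x\ge0.$$

Taking $x=x_s$ gives (2) for all pairs. Taking $x=x_t+e_i$ and $x=x_t+\mathbf 1$ gives (3). Conversely, (4) with $M=0$ is concave. The remaining steps are unchanged. ∎

### B. Proof of Theorem II.3

For $x\in B_t$ let

$$W_t(x)=\max\{w_t(y):y\in B_t,\ y\ge x\}=\max_{z\ge0,\ p_t'z\le1}w_t\big(x+(I_t-p_t'x)z\big).$$

The first expression shows that $W_t$ is nonincreasing, and the second that it is continuous. Also $W_t\ge w_t$ on $B_t$, with equality at $x_t$.

**Necessity.** Put $v_t=v(x_t)$ and let $(t,s)\in\mathcal A$. The maximum defining $W_t(x_s)$ is attained at some $y$ with $p_t'y=I_t$. Then

$$v_s+W_t(x_s)\le v(y)+w_t(y)\le v_t+w_t(x_t).$$

The first inequality is strict if $p_t'x_s<I_t$. There are finitely many pairs, so (6) holds for a small $\eta>0$.

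**Sufficiency.** Extend $W_t$ to $\mathbb R^m_+$ by $\bar W_t(x)=\min\{W_t(y):y\in B_t,\ y\le x\}$. This function is nonincreasing and equals $W_t$ on $B_t$. If $y$ is feasible for $x$, then the componentwise minimum of $y$ and $\tilde x$ is feasible for $\tilde x$ and lies within $\|x-\tilde x\|$ of $y$. So uniform continuity of $W_t$ makes $\bar W_t$ continuous. Define

$$\hat v(x)=\min_t\big\{v_t+w_t(x_t)-\bar W_t(x)+\eta\,p_t'(x-x_t)+M[p_t'(x-x_t)]^+\big\}.$$

This function is continuous and strictly increasing in each coordinate. By (6), $\hat v(x_s)=v_s$ for all $s$ once $M$ is large. For $x\in B_t$, term $t$ gives $\hat v(x)+w_t(x)\le v_t+w_t(x_t)$. ∎

### C. Finitely many probes determine the utility

**Lemma 1.** Assume (A1) and (A3), and let all budgets equal 1. For each compact $C\subset\Omega$ and $\varepsilon>0$ there are nonempty open sets $O_1,\dots,O_N\subset\Omega$ with the following property.

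For each $j$, take any observations generated by $u_j$ that include a probe in every $O_i$. Let $\tilde u_j$ be a monotone function that rationalizes them, and suppose that $\tilde u_j-\tilde u_{j-1}=\tilde\delta_j'x$ for $j\ge1$. Then (7) holds for some $a>0$ and $b$.

We first record a consequence of (A1) alone. For $u=u_j$, $w\in\Omega$ and $y\ge0$,

$$y\ne w,\quad u(y)\ge u(w)\quad\Longrightarrow\quad\nabla u(w)'(y-w)>0. \tag{9}$$

Indeed, the midpoint of $w$ and $y$ lies in $\Omega$ and has utility at least $u(w)$, by quasi-concavity and continuity. So $\bar y=w+(y-w)/4$ has utility above $u(w)$, and so does $(1-\eta)\bar y$ for small $\eta>0$. Quasi-concavity gives $\nabla u(w)'((1-\eta)\bar y-w)\ge0$, which implies (9).

By (9), $w$ is the unique maximizer at the probe

$$q_j(w)=\nabla u_j(w)/\big(\nabla u_j(w)'w\big).$$

By the maximum theorem, responses to probes converging to $q_j(w)$ converge to $w$.

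*Proof of Lemma 1.* Let $O_1,O_2,\dots$ be a countable base of nonempty open subsets of $\Omega$. Suppose that for every $N$ the property fails for $O_1,\dots,O_N$, with counterexample $(\tilde u_j^N)_j$. We show that, after normalization, these functions and their jumps converge to the true ones. This will be a contradiction.

**Step 1: order.** *If $x,y\in\Omega$ and $u_j(x)>u_j(y)$, then $\tilde u_j^N(x)>\tilde u_j^N(y)$ for all large $N$.*

Write $u=u_j$. Choose a multiple $y^+$ of $y$ with $u(y)<u(y^+)<u(x)$. For $s\in[0,1]$, let $w(s)$ be the positive multiple of $(1-s)x+sy^+$ with

$$u(w(s))=(1-s)u(y^+)+s\,u(y).$$

It exists and is unique: $u$ increases strictly along rays, $u((1-s)x+sy^+)\ge u(y^+)$, and small multiples have utility below $u(y)$. By the implicit function theorem, $w$ is continuously differentiable. We have $w(0)\ll x$ and $w(1)=y$, and $\nabla u(w(s))'\dot w(s)$ is a negative constant.

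A sufficiently fine partition of $[0,1]$ therefore gives points $w_0\ll x$, $w_1,\dots,w_k=y$ with $q_j(w_i)'w_{i+1}<1$ for $i<k$. The $N$th counterexample contains regime $j$ probes $q_i^N$ with $q_i^N\to q_j(w_i)$. Their responses $w_i^N$ converge to $w_i$. Put $w_k^N=y$. For large $N$ we have $w_0^N\ll x$, and $w_{i+1}^N$ is affordable at $q_i^N$. Hence

$$\tilde u_j^N(x)>\tilde u_j^N(w_0^N)\ge\dots\ge\tilde u_j^N(y).$$

**Step 2: geometry.** Let $\delta=\delta_1$. Call $z\in\Omega$ *regular* if $\nabla u_0(z)$ and $\delta$ are linearly independent. Near a regular point, the map $(u_0,u_1)$ is open.

By (9), the gradients of $u_j$ at two distinct points of one level set are not parallel. Level sets in $\Omega$ are manifolds of dimension $m-1\ge1$. Hence no level set of $u_j$ lies in a hyperplane, and every level set of $u_0$ contains a regular point.

Define twins as in (A3), for any $m$. Twins $z,\bar z$ satisfy

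$$\delta'(\bar z-z)=0<\nabla u_0(z)'(\bar z-z), \tag{10}$$

so they are regular.

We claim that the differences of twins span $\delta^\perp$. For $m=2$ this is (A3). For $m\ge3$ take a regular point $z$. Near $z$, the points with the same values of $u_0$ and $u_1$ form a manifold of dimension $m-2\ge1$. The span of the twin differences is closed, so it contains the tangent space $\{\nabla u_0(z),\delta\}^\perp$. By (10) it also contains a vector of $\delta^\perp$ outside that space. This proves the claim.

**Step 3: the first jump.** Let $\beta_N=\tilde\delta_1^N$, and let $z,\bar z$ be twins. There are points $y$ arbitrarily close to $\bar z$ with $u_0(y)<u_0(z)$ and $u_1(y)>u_1(z)$. For each such $y$ we have $\delta'(y-z)>0$, and Step 1 gives $\beta_N'(y-z)>0$ for large $N$.

In particular $\beta_N\ne0$ for large $N$. Rescale the $N$th counterexample so that $\|\beta_N\|=\|\delta\|$. Every limit point $\beta$ of $(\beta_N)$ satisfies $\beta'(y-z)\ge0$. Letting $y\to\bar z$ and then exchanging the twins gives $\beta'(\bar z-z)=0$. By Step 2, $\beta=\pm\delta$. The inequality $\beta'(y-z)\ge0$ excludes $-\delta$. Thus $\beta_N\to\delta$.

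**Step 4: the first utility.** Put $D_N=\tilde u_0^N-u_0$. By Step 3, $\tilde u_1^N-u_1=D_N+o(1)$ at each point.

Fix a value $c$ of $u_0$ on $\Omega$. Its level set contains a regular point, so the image of $(u_0,u_1)$ contains an open rectangle $J\times\bar J$ with $c\in J$. Let $x,y\in\Omega$ have $u_0(x),u_0(y)\in J$. For small $\eta>0$ we can choose $y_1,y_2\in\Omega$ with

$$u_0(y_1)=u_0(x)-\eta,\qquad u_1(y_2)=u_1(y_1)-\eta,\qquad u_0(y_2)=u_0(y)+\eta.$$

Applying Step 1 to these three comparisons gives, for large $N$,

$$D_N(x)>D_N(y_1)-\eta>D_N(y_2)-2\eta-o(1)>D_N(y)-3\eta-o(1).$$

Since $\eta$ is arbitrary and $x,y$ can be exchanged, $D_N(x)-D_N(y)\to0$.

The relation $D_N(x)-D_N(y)\to0$ is thus an equivalence relation on $\Omega$ with open classes. As $\Omega$ is connected, there is only one class. After adding a constant to the $N$th counterexample, $\tilde u_0^N\to u_0$ pointwise on $\Omega$.

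**Step 5: the other regimes.** For each $j$ we now have $\tilde u_j^N=u_j+\gamma_N'x+o(1)$ pointwise, where $\gamma_N=\sum_{i=1}^{j}(\tilde\delta_i^N-\delta_i)$. Suppose that along a subsequence $\|\gamma_N\|\ge c>0$ and $\gamma_N/\|\gamma_N\|\to\gamma$. If $u_j(x)>u_j(y)$, Step 1 gives

$$\gamma'(x-y)\ge-\big(u_j(x)-u_j(y)\big)/c.$$

For $x,y$ on one level set, apply this to $(1+\eta)x$ and $y$, let $\eta\downarrow0$, and then exchange $x$ and $y$. This gives $\gamma'(x-y)=0$. So the level set lies in a hyperplane, contrary to Step 2. Hence $\gamma_N\to0$.

All jumps therefore converge, and $\tilde u_j^N\to u_j$ pointwise. Cover $C$ by finitely many boxes in $\Omega$ on which $u_j$ varies little. On each box, $\tilde u_j^N$ lies between its values at the lowest and highest corners. So the convergence is uniform on $C$, and (7) holds for large $N$. This is the required contradiction. ∎

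### D. Proof of Theorem III.1

**Part (a).** Say that two observations *conflict* if each response costs less than the budget at the other's probe. No monotone function rationalizes both.

Let $|i-j|=1$. Let $\rho_{ji}(p)$ be the probability that an independent observation of regime $i$ conflicts with $(p,x)$, where $x=\xi_j(p)$. We show that $\rho_{ji}(p)>0$ for almost every $p$.

For almost every $p$, the bundle $x$ does not maximize $u_i$. So some $y\in\Omega$ has $p'y<1$ and $u_i(y)>u_i(x)$. By the mean value theorem, some $w$ in the open segment from $y$ to $x$ has $\nabla u_i(w)'(x-w)<0$. Then $q_i(w)'x<1$ and $p'w<1$. Every regime $i$ observation with probe close to $q_i(w)$ therefore conflicts with $(p,x)$, and (A2) gives $\rho_{ji}(p)>0$.

Let $r=\lfloor n/3\rfloor$. By dominated convergence, $\mathbf E(1-\rho_{ji}(p))^r\to0$. Hence, with probability tending to one, the following hold for every $j\ge1$:

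- date $\tau_j$ conflicts with one of the $r$ dates before it;
- date $\tau_j-1$ conflicts with one of the $r$ dates after it.

On this event every admissible set meets both $(\tau_j-r,\tau_j]$ and $[\tau_j,\tau_j+r)$. The windows $(\tau_j-r,\tau_j+r)$ are disjoint. An admissible set with at most $K$ elements therefore has exactly one element in each window, and that element is $\tau_j$.

To find this set, scan forward and open a new regime at the first date that conflicts with an earlier date of the current regime. There are no conflicts inside a true regime, so the scan returns $\tau_1,\dots,\tau_K$. It uses $O(T^2)$ inner products.

**Part (b).** The probability that some regime has no probe in some set $O_i$ of Lemma 1 is at most $(K+1)\sum_{i\le N}(1-\nu(O_i))^n$. Outside this event Lemma 1 applies.

**Part (c).** The function $u_0$ is continuous and not concave. So there are $x,y\in\Omega$ and $\varepsilon>0$ with

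$$u_0\Big(\frac{x+y}2\Big)<\frac{u_0(x)+u_0(y)}2-2\varepsilon. \tag{11}$$

Apply Lemma 1 to $u_0,u_1$, with $C=\{x,y,(x+y)/2\}$. In each of $R_0$ and $R_1$ take $\lfloor n/N\rfloor$ disjoint runs of $N$ consecutive dates. Call a run *rich* if it has a probe in every $O_i$. Runs are rich independently, each with probability at least $\pi=\prod_i\nu(O_i)>0$. With probability tending to one, both regimes contain at least $\pi n/(2N)$ rich runs.

Suppose a concave rationalization has fewer change points than this. Then its perturbation is constant on some rich run in $R_0$ and on some rich run in $R_1$. Lemma 1, applied to these two runs, gives a concave function within $\varepsilon$ of $u_0$ on $C$. This contradicts (11). ∎

### E. Proof of Theorem IV.1

A *hitting set* for a family of sets is a set that meets each of them.

**Lemma 2.** Let $\mathcal S$ be a family of nonempty sets with union $\{1,\dots,r\}$, where $r\ge1$, and let $1\le K\le L$. There is a dataset with two goods and $T=O(KL\sum_{S\in\mathcal S}|S|)$ observations, with the following properties.

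(i) If $\mathcal S$ has a hitting set of size at most $K$, there is a rationalization with at most $K$ change points, a concave base utility, $\theta_0=0$, and every jump equal to $(1,1)$.

(ii) From any rationalization with at most $L$ change points one can read off a hitting set of size at most $L$.

The entries have $O(\log T)$ bits, and the dataset is computable in time $T(\log T)^{O(1)}$.

*Proof.* **Construction.** Time is divided into consecutive blocks $0,1,\dots,r$. For $S\in\mathcal S$, let $\omega$ be a word that lists each element of $S$ exactly $K+1$ times. Form the word

$$+\ \ \omega\ \ -\ \ -\ \ \omega\ \ +$$

and let $N$ be its length. To its $k$th letter attach the pair of blocks

$$(b_k,c_k)=\begin{cases}(r,0)&\text{if the letter is }+,\\(0,r)&\text{if the letter is }-,\\(e,e-1)&\text{if the letter is the element }e.\end{cases}$$

Give $S$ a run of consecutive integers $z_0<\dots<z_N$, called columns. The runs of different sets are disjoint and together fill $\{1,\dots,Z-1\}$. Put $\Lambda=2KZ$ and $\eta=1/\Lambda$.

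Write $[z,h]$ for the bundle $(Z^2+z-h,\ h)$. Define

$$P_k=[z_k,(Z-z_k)^2],\qquad Q_0=P_0,\qquad Q_k=[z_k,(Z-z_k)^2+\eta]\quad(k\ge1).$$

These bundles are positive. For each $S$ and $k=1,\dots,N$ create two observations:

- a *lower* one in block $b_k$, with response $P_k$ and budget line through $P_{k-1}$ and $P_k$;
- an *upper* one in block $c_k$, with response $Q_{k-1}$ and budget line through $Q_{k-1}$ and $Q_k$.

In the $(z,h)$ plane each of these lines has a slope $-\sigma\le-2$. Take the probe $p_t=(\sigma,\sigma+1)$. Then $p_t'(x-x_t)$ is the signed vertical height of $x$ above the line in that plane.

Every block receives at least one observation. Each block consists of $L+1$ consecutive copies of its list of observations. The bounds on size and construction time follow directly.

**Proof of (i).** Let $H$ be a hitting set with $1\le|H|\le K$. Put $a_e=|H\cap\{1,\dots,e\}|$, and use the perturbation $a_e(1,1)$ throughout block $e$. For each $S$ define

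$$V(P_0)=0,\qquad V(P_k)=V(P_{k-1})-a_{b_k},\qquad V(Q_k)=V(Q_{k-1})-a_{c_k}.$$

All these values lie in $[-KZ,0]$.

Consider the gap $G_k=V(Q_k)-V(P_k)$, which starts at $G_0=0$. A letter $+$ raises it by $|H|$ and a letter $-$ lowers it by $|H|$. The letters of $\omega$ never lower it. Together they raise it by at least $K+1$, because $H$ meets $S$. Hence $G_k\ge1$ for all $k\ge1$.

Put $v_t=V(x_t)$. Take $\lambda_t=\Lambda$ for upper observations and $\lambda_t=\Lambda^2$ for lower ones. Then $g_t\gg0$. Let $t$ be an observation with index $k$ in block $e$. Inequality (2) reads

$$E:=V(x_s)-V(x_t)+a_e\mathbf 1'(x_s-x_t)\le\lambda_tp_t'(x_s-x_t).$$

Since $\mathbf 1'[z,h]=Z^2+z$, we always have $E\le\Lambda$. There are four cases.

1. The column $z$ of $x_s$ is neither $z_{k-1}$ nor $z_k$. This includes all responses belonging to other sets. The height is at least $(z-z_{k-1})(z-z_k)-\eta Z\ge1$, so the right side is at least $\Lambda$.
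2. The bundle $x_s$ is one of the two points defining the line. Both sides are zero.
3. Observation $t$ is lower and $x_s=Q_i$, with $i\in\{k-1,k\}$ and $i\ge1$. The right side is $\Lambda^2\eta=\Lambda$.
4. Observation $t$ is upper and $x_s=P_i$, with $i\in\{k-1,k\}$ and $i\ge1$. The right side is $-\Lambda\eta=-1$, and $E=-G_i\le-1$.

So (2) holds for all pairs, and the concave part of Theorem II.2 gives (i).

**Proof of (ii).** There are at most $L$ change points, so each block $e$ has a complete copy of its list on which the perturbation is constant. Call its value $\beta_e$. The set $H=\{e\ge1:\beta_e\ne\beta_{e-1}\}$ has at most $L$ elements.

Fix $S$. Put $d_k=P_k-P_{k-1}$. Let $Y_k=Q_k$ for $k<N$, and let $Y_N=P_N$. The observations in the chosen copies give

$$v(P_{k-1})-v(P_k)\le\beta_{b_k}'d_k,\qquad v(Y_k)-v(Y_{k-1})\le-\beta_{c_k}'(Y_k-Y_{k-1}).$$

The second inequality is strict for $k=N$, because $P_N$ lies strictly below that budget line. The left sides sum to zero over all $k$.

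We have $Y_k-Y_{k-1}=d_k$, apart from corrections $\eta(-1,1)$ at $k=1$ and $-\eta(-1,1)$ at $k=N$. These cancel in the sum, because $c_1=c_N=0$. Therefore

$$0<\sum_{k=1}^N(\beta_{b_k}-\beta_{c_k})'d_k.$$

If $H$ missed $S$, only the four sign letters would contribute, and the sum would equal

$$(\beta_r-\beta_0)'\big(d_1+d_N-d_{N/2}-d_{N/2+1}\big).$$

This is zero, because $d_k$ is an affine function of $k$. Hence $H$ meets $S$. ∎

*Proof of Theorem IV.1.* Lemma 2(i) produces a concave base utility, while Lemma 2(ii) allows any monotone one. So the reductions below apply to both models.

(a) For membership in NP, guess the change set and solve the linear program of Theorem II.2. Hardness follows from Lemma 2 with $L=K$, since Hitting Set is NP-complete [15].

(b) We use the variable-splitting reduction of Pătraşcu and Williams [16]. Take a $k$-SAT formula on $q$ variables. It has polynomially many distinct clauses. Divide the variables into $K$ groups of nearly equal size.

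The elements are the assignments to a single group. For each group, include the set of all its assignments. For each clause, include the set of group assignments that satisfy it. A hitting set of size at most $K$ exists exactly when the formula is satisfiable.

Lemma 2 with $L=K$ gives $T\le2^{q/K}q^{O(1)}$. We may assume $\varepsilon\le1$. A test running in time $O(T^{K-\varepsilon})$ would then solve $k$-SAT in time $2^{(1-\varepsilon/K)q}q^{O(1)}$ for every $k$, contradicting SETH.

(c) Karthik, Laekhanukit and Manurangsi [17] prove the following for all computable $f,F$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm running in time $f(K)$ times a polynomial finds a dominating set of size at most $F(K)K$ in every graph that has one of size $K$.

Dominating sets are the hitting sets of the closed neighborhoods. Apply Lemma 2 with $L=\max\{K,f_2(K)\}$. Given an admissible set of at most $L$ change points, solve the linear program and use Lemma 2(ii). This produces a dominating set of size at most $L$, contradicting [17]. ∎

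## References

[1] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, 1967.

[2] H. R. Varian, "The nonparametric approach to demand analysis," *Econometrica*, 1982.

[3] A. Aprem and V. Krishnamurthy, "Utility change point detection in online social media: A revealed preference framework," arXiv:1612.05368, 2016.

[4] A. Adams, R. Blundell, M. Browning and I. Crawford, "Prices versus preferences: Taste change and revealed preference," IFS Working Paper W15/11, 2015.

[5] F. Forges and E. Minelli, "Afriat's theorem for general budget sets," *J. Econ. Theory*, 2009.

[6] M. Polisson, J. K.-H. Quah and L. Renou, "Revealed preferences over risk and uncertainty," *Amer. Econ. Rev.*, 2020.

[7] M. Castillo and M. Freer, "A general revealed preference test for quasilinear preferences: Theory and experiments," arXiv:2111.01248.

[8] F. Echenique and K. Saito, "Savage in the market," *Econometrica*, 2015.

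[9] A. Mas-Colell, "On revealed preference analysis," *Rev. Econ. Stud.*, 1978.

[10] C. P. Chambers, F. Echenique and N. S. Lambert, "Recovering preferences from finite data," *Econometrica*, 2021.

[11] G. Debreu, "Topological methods in cardinal utility theory," in *Mathematical Methods in the Social Sciences*, Stanford Univ. Press, 1960.

[12] D. J. Brown and R. L. Matzkin, "Estimation of nonparametric functions in simultaneous equations models, with an application to consumer demand," Cowles Foundation Discussion Paper, 1998.

[13] B. Smeulders, Y. Crama and F. C. R. Spieksma, "Revealed preference theory: An algorithmic outlook," *European J. Oper. Res.*, 2019.

[14] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, 2001.

[15] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[16] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," *Proc. SODA*, 2010.

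[17] Karthik C. S., B. Laekhanukit and P. Manurangsi, "On the parameterized complexity of approximating dominating set," arXiv:1711.11029.
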